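# Certifying Unused RF Channels Below Twice the Landau Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a radio-frequency (RF) band with $B$ channels of $d$ frequency bins each, of which at most $K$ channels are active. Recovering every such signal takes $2Kd$ linear measurements. We ask how many are needed to certify, without error, that all but a given number of channels are unused. We prove that leaving at most $LK$ channels undecided takes exactly $\lceil(1+1/L)Kd\rceil$ measurements, once the occupancy $K/B$ is below a constant that depends only on $L$. The lower bound applies to every sensing matrix and detector, and it holds up to $O(Ld)$ measurements as soon as $B\ge2(L+1)K$. For $K\ge2$, the best guarantee with $Kd$ measurements is a single unused channel, whereas one more measurement certifies all but $K^2d$ channels. We also give a polynomial-time detector that approaches the optimal rate for wide channels.

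## I. Introduction

A cognitive radio must know which channels are free, but it need not know what the other channels carry. This has motivated detectors that search for zeros directly in compressive measurements. Yoo et al. [1] introduced zero-detection group thresholding (ZD-GroTh). Gönültaş et al. [2] proved a deterministic condition under which ZD-GroTh finds one unused channel, and used it to design least matching pursuit. Probabilistic guarantees for finding several unused channels appear in [3], [4].

For reconstruction, the sampling limits are classical. Known occupancy requires the Landau rate [5], which here means $Kd$ measurements. Unknown occupancy requires twice that rate if every signal is to be recovered [6], although almost all signals need less [7]. The condition in [2] applies only when full recovery is already possible. It therefore does not say how much whitespace can be guaranteed between the two rates.

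Below $2Kd$ measurements, several sparse signals can explain the same data. Their *number* is the subject of list decoding, where the generalized Singleton bound [8], [9] is attained by generic codes [10]; see [11] for sparse approximation. Whitespace detection depends instead on the *union of their supports*. Supersets of the support have been studied for one-bit measurements [12], but we know of no sharp result for linear measurements.

### A. Contributions

We show that the cost of certifying whitespace is a staircase with levels $2,\frac32,\frac43,\ldots$ times the Landau rate. Our main contribution is the lower bound. It shows that no sensing matrix can gain an advantage by confining its competing explanations to a few channels. The matching upper bound can be deduced from [10], and we include a short direct proof. We also settle what is possible at the Landau rate itself and extend the guarantee to small noise. Finally, we obtain an efficient detector by combining the decoder of Vadhan and Guruswami [13] with submodular minimization.

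### B. Notation

We write $[B]=\{1,\ldots,B\}$. The $i$th block of a vector $x$ is $x_i$, and $\operatorname{supp}x=\{i:x_i\ne0\}$. The matrix $A_I$ consists of the column blocks $A_i$ with $i\in I$. A set $I$ is *independent* if $A_I$ has full column rank. Norms are $\ell_2$-norms.

## II. System Model and List Decoding

We first define certified whitespace. We then explain why neither coherence conditions nor list sizes determine its cost.

### A. Block-Sparse Signals and Certified Whitespace

Let $B>K\ge1$ and $N=Bd$. A signal $x\in\mathbb C^N$ has $B$ blocks of length $d$, and is *$K$-sparse* if $|\operatorname{supp}x|\le K$. The receiver observes $y=Ax$ with $A\in\mathbb C^{M\times N}$.

**Definition 1.** The set of *undecided channels* and the *ambiguity* of $A$ are
$$U(y)=\bigcup_{x\ K\text{-sparse},\ Ax=y}\operatorname{supp}x,\qquad u(A)=\max_y|U(y)|.$$
Let $M^*(a)$ be the least $M$ for which some $A$ has $u(A)\le a$.

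A detector that never errs can declare precisely the channels outside $U(y)$ unused. Hence $B-u(A)$ is the largest number of unused channels that any detector can guarantee with $A$.

The condition in [2, Prop. 1] implies $(2K-1)\mu_B<\sigma_{\min}$. Here $\sigma_{\min}$ is the least singular value of any block, and $\mu_B=\max_{i\ne j}\|(A_i^HA_i)^{-1/2}A_i^HA_j\|$. The largest block $v_i$ of a $2K$-sparse kernel vector satisfies $\sigma_{\min}\|v_i\|\le(2K-1)\mu_B\|v_i\|$, so this vector is zero. When $B\ge2K$, the condition therefore forces $M\ge2Kd$.

### B. Collisions

A *collision* is a tuple $(x^1,\ldots,x^J)$ with $Ax^1=\cdots=Ax^J$. Its *size* is $\sum_l|\operatorname{supp}x^l|$. It is *admissible* if its components are $K$-sparse and have pairwise disjoint supports. The size of an admissible collision is a lower bound on $u(A)$.

An *array* $T=(T_1,\ldots,T_J)$ consists of pairwise disjoint subsets of $[B]$, called its *rows*. Let $\Lambda(T)$ be the vector space of collisions with $\operatorname{supp}x^l\subseteq T_l$ for all $l$. Counting equations gives
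$$\dim\Lambda(T)\ge d\sum_l|T_l|-(J-1)M.\tag{1}$$

This is the count behind the generalized Singleton bound. It produces a nonzero collision when $JKd>(J-1)M$. That collision may, however, vanish on most of $T$, so (1) does not show that many channels are undecided.

## III. Certifying Unused Channels

We now state the measurement bounds, extend them to noise, and describe the detector. All proofs are in the appendices.

### A. The Optimal Number of Measurements

**Theorem 1.** *Let $L\ge1$ and $a$ be integers with $LK\le a<(L+1)K$, and put $J=L+1$. Then*
$$M^*(a)\le\left\lceil\left(1+\frac1L\right)Kd\right\rceil,\tag{2}$$
*and almost every matrix with this many rows has $u(A)\le LK$. Conversely:*

*(i) If $B\ge2JK$, then $M^*(a)\ge(1+1/L)(K-t)d$, where $t=\lfloor JK/(JK-a)\rfloor+1$.*

*(ii) If $B\ge2^{JK+1}J^2K$, then (2) is an equality.*

*(iii) If $a=LK$ and $B\ge2^{9J^3}K$, then (2) is an equality.*

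Part (iii) gives the exact number of measurements at constant occupancy, for all $K$ and $d$. We have not optimized its constant. Part (i) covers moderate occupancies, and has $t=L+2$ when $a=LK$. For fixed real $\lambda\ge1$ and $B\ge2(\lfloor\lambda\rfloor+1)K$, it yields
$$\lim_{K\to\infty}\frac{M^*(\lfloor\lambda K\rfloor)}{Kd}=1+\frac1{\lfloor\lambda\rfloor}.$$
Thus leaving $1.99K$ channels undecided costs the same rate as full recovery, while leaving $2K$ undecided saves a quarter of the measurements.

The staircase ends abruptly at the Landau rate.

**Proposition 1.** *If $M<Kd$, every matrix has $u(A)=B$. If $M=Kd$ and $K\ge2$, the least possible ambiguity is $B-1$.*

In contrast, Theorem 1 with $L=Kd$ shows that $Kd+1$ measurements leave at most $K^2d$ channels undecided, however large $B$ is. For $K\ge2$ and large $B$, the value $K^2d$ is optimal by part (ii) with $L=Kd-1$.

The guarantees survive small noise, with no restriction on the dynamic range.

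**Proposition 2.** *For every $A$ and $K$ there is a constant $\gamma$ with the following property. For any $y$ and $\varepsilon>0$, consider the $K$-sparse signals with $\|y-Ax\|\le\varepsilon$ whose nonzero blocks all have norm greater than $\gamma\varepsilon$. The union of their supports has at most $u(A)$ elements.*

### B. A Polynomial-Time Detector

Let block $i$ consist of the bins $(i-1)d,\ldots,id-1$, and write $x[n]$ for bin $n$. For a primitive $N$th root of unity $\omega$, define
$$z_m(x)=\sum_{n=0}^{N-1}x[n]\,\omega^{mn}.$$
We measure $y_m=z_m(x)$ for $0\le m<M$. These are equally spaced time samples of the $N$-periodic signal, with any spacing coprime to $N$.

Prony's method annihilates such a signal with a time-invariant filter. We allow the filter to vary in time. This multiplies the number of coefficients by $L$ but widens each active channel by only $L-1$ bins. Put
$$R=K(d+L-1),\qquad q=\lfloor R/L\rfloor,\qquad M=R+q.$$

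**Algorithm 1: Certification of unused channels**

1. Find a nonzero array of coefficients $h_{jk}$, $0\le j<L$, $0\le k\le q$, with $\sum_{j,k}h_{jk}\omega^{jm}y_{m+k}=0$ for $0\le m<R$.
2. Compute the linear span $F$ of the solutions $x$ of $Ax=y$ and
$$\sum_{j,k}h_{jk}\,\omega^{jm}z_{m+k}(x)=0,\qquad0\le m<N.\tag{3}$$
3. Find $Z\subseteq[B]$ minimizing $\phi(Z)=|Z|-\big(K+\frac1{L+1}\big)\dim F_Z$, where $F_Z=\{x\in F:\operatorname{supp}x\subseteq Z\}$.
4. Declare the channels outside $Z$ unused.

Steps 1 and 2 are a time-domain form of the linear-algebraic decoder for folded Reed–Solomon codes [13]. Step 3 avoids enumerating the list of solutions.

**Theorem 2.** *Suppose $M\le N$. For the measurements $y$ of any $K$-sparse signal, Algorithm 1 finds $Z\supseteq U(y)$ with $|Z|\le LK$. It uses polynomially many arithmetic operations and zero tests in $N$, uniformly in $L$.*

Since $M\le(1+1/L)K(d+L-1)$, the detector approaches the rate in (2) when $d\gg L$.

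## IV. Results

The table evaluates our bounds for $B=1000$ and $K=d=100$. The Landau rate corresponds to $10{,}000$ measurements.

| Certified channels | $L$ | Lower bound (i) | Generic matrix | Algorithm 1 |
|---|---|---|---|---|
| 900 | 1 | 19,400 | 20,000 | 20,000 |
| 800 | 2 | 14,400 | 15,000 | 15,150 |
| 700 | 3 | 12,667 | 13,334 | 13,600 |
| 600 | 4 | 11,750 | 12,500 | 12,875 |

The system simulated in [2] corresponds to $B=20$, $K=5$, and $d=10$. At its smallest measurement count, $M=50$, no matrix can guarantee two unused channels. Generic matrices guarantee five with $M=67$ and ten with $M=75$. Algorithm 1 guarantees ten with $M=82$. The deterministic condition of [2] needs $M\ge100$ to guarantee one.

## V. Conclusions

At low occupancy, certifying all but $LK$ channels costs exactly $1+1/L$ times the Landau rate, up to rounding. Fractional multiples of $K$ bring no further saving in rate.

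Two questions remain. First, our lower bounds do not determine $M^*(a)$ when $B<2(L+1)K$. Some restriction on $B$ is necessary, since reading $K+r-1$ channels in full always certifies $r$ channels when $B\ge K+r$. Second, we have not bounded the constant in Proposition 2 or the conditioning of Algorithm 1, whose guarantee assumes exact arithmetic.

## Appendix A: Proof of the Upper Bound in Theorem 1

Let $(L+1)Kd\le LM$, and suppose $|U(y)|>LK$. Choose a minimal family of $K$-sparse solutions whose supports cover $U(y)$. It has at least $L+1$ members. Each uses a block that no other member uses, so the members are linearly independent.

It therefore suffices to show that almost no $A$ has a collision of $L+1$ linearly independent $K$-sparse vectors. Fix $K$-sets containing their supports; there are finitely many choices. Up to a common scalar, the independent tuples form a variety of dimension at most $(L+1)Kd-1$. For each tuple, the equations $A(x^l-x^1)=0$ impose $LM$ independent linear conditions on $A$. The pairs consisting of a tuple and a matrix thus have dimension at most
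$$(L+1)Kd-1+MN-LM<MN.$$
Their projection to the space of matrices has measure zero. ∎

## Appendix B: Enlarging a Collision

A generic linear combination of finitely many collisions is a collision whose $l$th support is the union of their $l$th supports. We call this operation *merging*.

An entry of an array $T$ is *live* if some element of $\Lambda(T)$ is nonzero on it, and *dead* otherwise. By merging, the live entries are exactly the supports of one collision. If all rows are independent and $\Lambda(T)\ne0$, then every row has a live entry, because a nonzero collision then has a nonzero common image.

A block $i$ outside $T$ *attaches to row $l$* if it is live in the array obtained by adding it to $T_l$.

**Lemma 1.** *If $P\subseteq[B]$ contains no independent $K$-set, then $u(A)\ge|P|$.*

*Proof.* Let $I$ be a maximal independent subset of $P$, so $|I|<K$. Choose $x$ with support $I$. For each $i\in P\setminus I$ there is a kernel vector $v$ supported in $I\cup\{i\}$ with $v_i\ne0$. Since $x+v$ is $K$-sparse, $P\subseteq U(Ax)$. ∎

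Attaching a block to one row may make entries of other rows live. The next lemma fills several rows at once without exceeding $K$ in any of them.

**Lemma 2.** *Let $T$ have $J$ rows of size at most $K$, let $D\subseteq[J]$, and let $t\ge1$ be an integer. Suppose that for each $l\in D$ we have $|T_l|\le K-t$, and at least $JK$ blocks attach to row $l$. Then some admissible collision is nonzero on every live entry of $T$ and satisfies*
$$\sum_{l\in D}|\operatorname{supp}x^l|\ge|D|K-JK/t.$$

*Proof.* The case $D=\varnothing$ is immediate. Otherwise, choose disjoint $K$-sets $E_l$, $l\in D$, of blocks attaching to the respective rows. For each $i\in E_l$, fix a collision witnessing the attachment. For $X\subseteq\bigcup_lE_l$, let $\Gamma(X)$ consist of the live entries of $T$ and the entries of $T$ used by the witnesses of $X$. Merging gives a collision whose $l$th support is
$$(X\cap E_l)\cup(\Gamma(X)\cap T_l),\tag{4}$$
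where $E_l=\varnothing$ for $l\notin D$.

We first order each $E_l$ greedily. In each of $t$ rounds, go through $l\in D$ and pick the unpicked block of $E_l$ that most enlarges $\Gamma$ of the blocks picked so far. Let $\Delta_l$ be the gain of the last pick from $E_l$. The gains from each $E_l$ are nonincreasing, and all gains sum to at most $\sum_l|T_l|\le JK-|D|t$. Hence
$$\sum_{l\in D}\Delta_l\le JK/t-|D|.\tag{5}$$
Adding an unpicked block of $E_l$ to any superset of the picked blocks enlarges $\Gamma$ by at most $\Delta_l$. Place the unpicked blocks last, in any order.

For an integer vector $n\in[t,K]^D$, let $X(n)$ contain the first $n_l$ blocks of each $E_l$. For $l\in D$, put
$$g_l(n)=|\Gamma(X(n))\cap T_l|\in[0,K-t].$$
These functions are nondecreasing in every coordinate. Extend them to the real cube $[t,K]^D$ by multilinear interpolation on each unit cell. The continuous map $\nu\mapsto(K-g_l(\nu))_{l\in D}$ sends the cube to itself. By Brouwer's theorem, some $\nu$ satisfies $\nu_l+g_l(\nu)=K$ for all $l\in D$.

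Let $n=\lfloor\nu\rfloor$ and $n^+=\lceil\nu\rceil$. Monotonicity gives
$$n_l+g_l(n)\le K\le n_l^++g_l(n^+).$$
The collision (4) for $X(n)$ is therefore admissible. Passing from $n$ to $n^+$ adds at most one unpicked block from each $E_l$, so
$$\sum_{l\in D}\big(n_l+g_l(n)\big)\ge|D|K-|D|-\sum_{l\in D}\Delta_l.$$
Now apply (5). ∎

## Appendix C: Proof of the Lower Bounds in Theorem 1

### A. Part (i)

Suppose $(J-1)M<J(K-t)d$. In particular, $K-t\ge1$. We show that $u(A)\ge JK-JK/t$, which exceeds $a$ by the choice of $t$.

Try to select $J$ disjoint independent $(K-t)$-sets in succession. If this fails, at least $JK$ blocks remain and contain no independent $K$-set. Lemma 1 then finishes the proof.

Otherwise, among all arrays of $J$ independent $(K-t)$-sets, choose $T$ to minimize $\dim\Lambda(T)$. This dimension is positive by (1), so every row has a live entry. We claim that every block outside $T$ attaches to every row.

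Suppose that $i$ does not attach to row $l$. Then $T_l\cup\{i\}$ is independent. Indeed, a kernel vector supported there forms a collision with all other components zero. It must therefore vanish on $i$, and hence everywhere.

Replace a live entry $e\in T_l$ by $i$. The new array $T'$ again consists of independent $(K-t)$-sets. Every element of $\Lambda(T')$ vanishes on $i$, so it belongs to $\Lambda(T)$ and vanishes on $e$. Thus $\dim\Lambda(T')<\dim\Lambda(T)$, a contradiction.

At least $JK$ blocks lie outside $T$, so Lemma 2 applies with $D=[J]$. ∎

### B. A Random Array

For parts (ii) and (iii), suppose that $(J-1)M<JKd$ and $u(A)\le a$. We derive a contradiction.

Put $P=[B]\setminus U(0)$. Then $|P|>B-JK$, and every subset of $P$ of size at most $K$ is independent. Fill a $J\times K$ grid of positions uniformly at random with distinct blocks of $P$, and call the resulting array $S$. By (1), every row of $S$ has a live entry.

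Set $\beta=K/(B-2JK)$. Conditioned on any other entries, an entry takes any specified value with probability less than $\beta/K$.

### C. Part (ii)

A *pattern* is a set of positions meeting every row. An assignment of distinct blocks to these positions *realizes* the pattern if, row by row, the blocks are exactly the supports of a collision.

For each pattern $\pi$ and row $l$, fix a position $p\in\pi$ in that row. Given the entries at $\pi\setminus\{p\}$, let $Q_{\pi,l}$ be the set of blocks of $P$ that realize $\pi$ when placed at $p$. The event that the entry at $p$ belongs to $Q_{\pi,l}$ while $|Q_{\pi,l}|\le JK$ has probability less than $J\beta$. There are at most $2^{JK}J$ such events, and $2^{JK}J^2\beta\le1$. Hence some array avoids them all.

For this array, let $\pi$ consist of the live positions, and let $W_l$ be the live entries of row $l$. The array realizes $\pi$, so $|Q_{\pi,l}|>JK$ for each $l$. We can therefore select $K-|W_l|$ blocks from each $Q_{\pi,l}$, all distinct and outside $\bigcup_lW_l$. Merge their collisions with the one supported on the sets $W_l$. The result is admissible and has size $JK>a$. ∎

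### D. Part (iii)

Here $a=(J-1)K$. If $K<8J^2$, then $2^{JK+1}J^2\le2^{9J^3}$ and part (ii) applies. Assume $K\ge8J^2$, and put $t=2J$ and $s=K/(2J)\ge2t$. Call a row *deficient* if it has at least $s$ dead entries. We find an array with three properties.

*Property 1: The last $t$ entries of every deficient row are dead.*

Given the rows as sets, their orderings are independent and uniform. This property therefore has probability at least
$$\big((s-t)/K\big)^{Jt}\ge(4J)^{-2J^2}.$$

*Property 2: Every row has more than $K/J$ live entries.*

Condition on $S_2,\ldots,S_J$. Consider the collisions whose $l$th support lies in $S_l$ for $l\ge2$, and whose first support lies in $P\setminus\bigcup_{l\ge2}S_l$. Call such a first support *small* if its size is between $1$ and $K/J$. If there are no small supports, row 1 has the property. Otherwise, let $k$ be their least size and $V$ their union.

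In a collision with first support of size $k$, each $x^1-x^l$ with $l\ge2$ is a nonzero kernel vector supported in $P$. Hence each other support has size greater than $K-k$.

Suppose $|V|\ge(J-1)k$. Starting from that collision, merge collisions with small first supports until the first support has size at least $(J-1)k$. Its size is then at most $(J-1)k+K/J\le K$. The result is admissible, and its size exceeds $(J-1)k+(J-1)(K-k)=a$, which is impossible.

Thus $|V|<Jk$, and the conditional mean of $|S_1\cap V|$ is at most $Jk\beta$. Row 1 can violate the property only if $|S_1\cap V|\ge k$. By Markov's inequality and symmetry between the rows, Property 2 fails with probability at most $J^2\beta$.

*Property 3: There are fewer than $K/J$ rare pairs, defined as follows.*

For $D\subseteq[J]$, obtain $S^D$ by deleting the last $t$ positions of each row in $D$. Let $p$ be a position of $S^D$ in row $l$, and let $S^D-p$ omit that position. The pair $(D,p)$ is *rare* if the entry at $p$ attaches to row $l$ of $S^D-p$, but at most $JK$ blocks do so.

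Conditioning on $S^D-p$ shows that each pair is rare with probability at most $J\beta$. There are at most $2^JJK$ pairs. By Markov's inequality, Property 3 fails with probability at most $2^JJ^3\beta$.

Since
$$(J^2+2^JJ^3)(4J)^{2J^2}\le2^{4J^3}<1/\beta,$$
some array has all three properties. Let $D$ be its set of deficient rows, and put $T=S^D$. By Property 1, all live entries of $S$ remain live in $T$.

By Properties 2 and 3, each row $l\in D$ has a live position $p$ for which $(D,p)$ is not rare. Thus more than $JK$ blocks attach to row $l$ of $T-p$. All but the entry at $p$ also attach to row $l$ of $T$.

Apply Lemma 2. In the resulting admissible collision, the rows in $D$ fall short of size $K$ by at most $JK/t=K/2$ in total. Every other row falls short by less than $s=K/(2J)$. The collision therefore has size greater than $JK-K=a$. ∎

## Appendix D: Proofs of Propositions 1 and 2

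*Proposition 1.* If $A$ has no independent $K$-set, Lemma 1 gives $u(A)=B$. This covers $M<Kd$.

With $M=Kd$, read the first $K$ blocks directly. Either one of them is zero or all other blocks are zero. Hence $u(A)\le B-1$ is attainable.

For the converse, first let $K=2$ and $M=2d$. We may assume that two blocks $e,f$ lie outside $U(0)$. Then $\{e,f\}$ is independent. Choose $y\ne0$ in the range of $A_e$, so that $e\in U(y)$, and let $i\notin\{e,f\}$.

If $A_i$ is not injective, adding a kernel vector of $A_i$ shows that $i\in U(y)$. Otherwise $\{f,i\}$ is independent, because $f\notin U(0)$. Then $A_{\{f,i\}}$ is invertible and $y=A_fx_f+A_ix_i$ for some $x_f,x_i$. Here $x_i\ne0$, since $\{e,f\}$ is independent. In both cases $i\in U(y)$, so $|U(y)|\ge B-1$.

For $K>2$, we may assume that an independent $K$-set exists. Fix an independent set $I$ of size $K-2$, and pass to the quotient of $\mathbb C^M$ by the range of $A_I$. This quotient has dimension $2d$. By the previous case, some vector in it has $2$-sparse representations covering all but at most one block outside $I$. Lift the vector to $y$. Each representation extends to a $K$-sparse solution using the blocks of $I$. Replacing $y$ by $y+A_Iv$ for generic $v$ puts $I$ in $U(y)$ as well. ∎

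*Proposition 2.* Fix a nonempty family $S_1,\ldots,S_r$ of distinct sets of size at most $K$. On tuples with $\operatorname{supp}x^l\subseteq S_l$, consider the linear map $(x^l)_l\mapsto(Ax^l-Ax^1)_l$. The distance of a tuple from its kernel is at most $c\max_l\|Ax^l-Ax^1\|$ for some constant $c$. There are finitely many families, so one $c$ works for all of them. Put $\gamma=2c$.

Now choose one signal for each support occurring in the proposition. Their images differ by at most $2\varepsilon$, so the tuple is within $\gamma\varepsilon$ of a collision supported in the same sets. Each nonzero block has norm greater than $\gamma\varepsilon$, so this collision has exactly the same supports. Their union has at most $u(A)$ elements. ∎

## Appendix E: Proof of Theorem 2

Step 1 has $L(q+1)>R$ unknowns and $R$ homogeneous equations, so a nonzero $h$ exists.

*Every $K$-sparse solution lies in $F$.* For such a solution $x$, the left side of (3) equals
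$$\sum_{n,j}\Big(\sum_kh_{jk}\omega^{kn}\Big)x[n]\,\omega^{m(n+j)}.$$
Each active block contributes at most $d+L-1$ values of $n+j$. As a function of $m$, this is therefore a combination of at most $R$ distinct exponentials. It vanishes for $0\le m<R$ by Step 1. The Vandermonde determinant shows that it vanishes identically, so $x$ satisfies (3).

*The space $F$ has dimension at most $L$.* Write $p_k(X)=\sum_jh_{jk}X^j$, and let $k_0$ be the largest index with $p_{k_0}\ne0$. The samples $z_0,\ldots,z_{k_0-1}$ are given by $y$. For $m=0,\ldots,N-1-k_0$, equation (3) determines $z_{m+k_0}$ from the preceding samples unless $p_{k_0}(\omega^m)=0$. There are at most $L-1$ such exceptions. Since $z_0,\ldots,z_{N-1}$ determine $x$, the solutions in Step 2 form an affine space of dimension at most $L-1$. Thus $\dim F\le L$.

*The output is correct.* Suppose a $K$-sparse vector in $F$ is not supported in the minimizer $Z$. Adding its support raises $|Z|$ by at most $K$ and $\dim F_Z$ by at least one. This lowers $\phi$, a contradiction. Hence $U(y)\subseteq Z$. Moreover, $\phi(Z)\le\phi(\varnothing)=0$ gives
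$$|Z|\le\Big(K+\frac1{L+1}\Big)L<LK+1.$$

*Running time.* Steps 1 and 2 solve linear systems of size $O(N)$. The quantity $\dim F-\dim F_Z$ is the rank of the restriction of $F$ to the blocks outside $Z$, which is submodular in $Z$. Hence $\phi$ is submodular, and each value requires one rank computation. A submodular function on the subsets of $[B]$ can be minimized with a number of evaluations and arithmetic operations polynomial in $B$ [14]. ∎
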